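# The Minimax Regret of Budgeted Prediction for Every Cost Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted prediction with expert advice, the learner may consult in each round only a set of experts whose cost fits a budget. We determine the minimax regret against adaptive adversaries, up to universal constants, for every monotone cost function, every budget and every horizon $T$. It is $\min\{T,\sqrt{\Gamma T}\}$, where $\Gamma$ is the maximum entropy of a fractional packing of the affordable sets. We also give a constant-factor formula for every sequence of changing costs, provided the budget leaves room for the expert being followed. For additive costs this replaces a Frobenius norm in the previous bound by an operator norm, which can be smaller by a power of the number of experts. Both lower bounds come from one adversary, under which every loss the learner sees is a fair coin.

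## 1 Introduction

A system that chooses online among $N$ trained models can seldom afford to run all of them on every input. Amin, Kale, Tesauro and Turaga [2] modelled this by giving each expert a cost and capping the cost of a round at $B$. With $C$ the sum of all costs, they proved an upper bound of $O(\sqrt{(C/B)T\ln N})$ on the regret and a lower bound of $\Omega(\sqrt{(C/B)T})$.

These bounds leave open how the costs determine the regret. They differ by a factor that grows with $N$. They assume that costs add, whereas models often share features or layers. And for costs that change over time, [2] gives only an upper bound.

We allow any monotone cost function. All that matters is the family $\mathcal F$ of affordable sets. A *packing* is a nonnegative vector $y$ on the experts with $\sum_{h\in S}y(h)\le1$ for every $S\in\mathcal F$. Writing $|y|=\sum_h y(h)$, define the *packing entropy*

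$$\Gamma(\mathcal F)=\max_{y\text{ a packing}}\ \sum_h y(h)\ln\frac{|y|}{y(h)}.$$

**Theorem 1** *For every family $\mathcal F$ of affordable sets and every $T\ge1$, the minimax expected regret $V_T$ against adaptive adversaries satisfies*

$$\tfrac1{900}\min\{T,\sqrt{\Gamma T}\}\ \le\ V_T\ \le\ \min\{T,\,11\sqrt{\Gamma T}\}.$$

Here are three instances.

| Affordable sets | Packing entropy |
|---|---|
| Any $M$ of the $N$ experts | $(N/M)\ln N$ |
| Subsets of one of $K$ disjoint groups, of sizes $m_k$ | $\sum_k\ln(Km_k)$ |
| Additive costs $c_h$ | $\Theta\big(\ln N+\sum_h\frac{c_h}{B}\ln\frac{C}{c_h}\big)$ |

So for additive costs, the correct multiplier of $C/B$ is the Shannon entropy of the normalized costs.

Our second main result, Theorem 3, determines the minimax regret of each individual sequence of changing costs. For additive costs, form the matrix with entries $\sqrt{c_{h,t}/B_t}$. The bound of [2] is $\sqrt{\ln N}$ times its Frobenius norm. We show that, when no expert costs more than half the budget, the regret is governed by a trimmed operator norm instead. Theorem 4 comes within $O(\ln N)$ of the optimum on every sequence without knowing future costs, and shows that this factor is nearly the best possible.

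The lower bounds rest on one idea. The adversary secretly favors some experts, and subtracts from each expert's advantage the learner's posterior estimate of it. The learner then sees pure noise, so its query frequencies do not depend on the advantages. To have small regret, it must use frequencies that satisfy a Kraft-type inequality. Such an inequality is exactly what is needed to tune our algorithms.

The constant-factor lower bounds require an adversary that sees past queries. Our upper bounds also hold against oblivious adversaries, but there they can be loose by a factor $\sqrt{\ln N}$.

## 2 Related work

Seldin et al. [18] treated unit costs, and [2] treated additive costs by partitioning the experts into bins. Both bound the expected regret to a fixed expert. Kale [12] studied limited advice with bandit feedback, and Saad and Blanchard [16] obtained fast rates for exp-concave losses.

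Against oblivious adversaries, constant-factor results are known for particular structures. The minimax regret is $\Theta(\sqrt{NT})$ for bandits [4] and $\Theta(\sqrt{T\sum_k\ln(m_k+1)})$ for disjoint groups [8]. For undirected feedback graphs, Eldowa et al. [11] sharpened the logarithmic factor in terms of $N$ and the independence number.

Against adaptive adversaries, the closest lower bound is due to Bacchiocchi, Cesari and Colomboni [6]. Their high-probability result for $m$-set bandits gives the rate $\sqrt{NT\ln N}$ for ordinary bandits, by switching off an arm's bonus after a fixed number of plays. That rate is the case $M=1$ above, and we do not claim it as new. We know of no earlier constant-factor characterization for arbitrary families of query sets.

For changing feedback graphs, the bounds in [1, 11, 14] add up a complexity measure over the rounds, and [1] asks for a characterization for general sequences. Theorem 3 gives one for budgets, and it is not such a sum.

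We borrow several tools. Expert-dependent learning rates and correction terms appear in [7, 9]. The loss estimator is the implicit exploration estimator of [13], whose concentration was shown by Neu [15]. Lemma 2 is the optimality condition behind entropy splitting for antiblocking pairs [10]. Separating the followed expert from the queried ones was studied in [5], and Theorem 4 uses the load-balancing potential of [3]. Sending the receiver's current estimation error, as our adversary does, is familiar from feedback coding [17].

## 3 Preliminaries

Let $\mathcal H$ be a set of $N\ge2$ experts. The family $\mathcal F\subseteq2^{\mathcal H}$ is closed under taking subsets and contains all singletons. Every such family can arise from shared features. To see this, create one unit-cost feature for each $F\in\mathcal F$, let expert $h$ need the features $F$ with $h\notin F$, and set $B=|\mathcal F|-1$.

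In round $t$ the adversary chooses $\ell_t\in[0,1]^{\mathcal H}$. It may use private randomness and everything that happened in earlier rounds, including the learner's queries. The learner chooses $S_t\in\mathcal F$ and $h_t\in S_t$, suffers $\ell_t(h_t)$, and observes $\ell_t$ on $S_t$. Its expected regret is

$$\mathbb E\Big[\sum_{t=1}^T\ell_t(h_t)-\min_{h}\sum_{t=1}^T\ell_t(h)\Big].$$

An adversary is *oblivious* if it ignores the learner's choices. We write $\mathbb E_t$ for expectation given the earlier rounds and $\ell_t$, and put $W=\min\{T,\sqrt{T\ln N}\}$. All implied constants are universal.

Let $Q(\mathcal F)$ be the convex hull of the indicator vectors of affordable sets. It consists of the achievable vectors of query probabilities. It contains every distribution on $\mathcal H$, and $\langle q,y\rangle\le1$ for every $q\in Q(\mathcal F)$ and every packing $y$.

A *prior* is a distribution $\pi$ on $\mathcal H$ with full support. Its *code lengths* are $a(h)=1+\ln(1/\pi(h))$.

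Let $\phi(y)=\sum_hy(h)\ln(|y|/y(h))$. Gibbs' inequality gives

$$\phi(y)=\inf_\pi\sum_hy(h)\ln\frac1{\pi(h)},\tag{1}$$

so $\phi$ is concave and nondecreasing. The first two rows of the table follow from this by symmetry. The uniform distribution is a packing, and the entries of a packing are at most 1. Hence

$$\Gamma\ge\ln N,\qquad\text{and}\qquad\Gamma\ge|y|\ln|y|\ \text{ for every packing }y.\tag{2}$$

## 4 Algorithm

The algorithm keeps a distribution $p_t$ on the experts and gives each expert a learning rate proportional to its code length. In each round it computes a distribution over affordable sets that is proportionally fair with respect to $p_t$. It queries a set drawn from this distribution and follows one of its members. Lemma 2 shows that the followed expert has law exactly $p_t$.

**Algorithm 1** Packing-entropy weights.

**Require:** A prior $\pi$ with code lengths $a$, and $R>0$.

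Set $p_1=\pi$ and $\eta(h)=a(h)/R$. For $t=1,\dots,T$:

1. Find a distribution $x_t$ on $\mathcal F$ maximizing $\sum_hp_t(h)\ln q_t(h)$, where $q_t(h)=\Pr_{S\sim x_t}[h\in S]$. Put $y_t(h)=p_t(h)/q_t(h)$.
2. Query $S_t\sim x_t$, and follow $h\in S_t$ with probability $y_t(h)$.
3. Form the estimates
$$\hat\ell_t(h)=\frac{\ell_t(h)\,\mathbf 1[h\in S_t]}{q_t(h)+\eta(h)}.\tag{3}$$
4. With $g_t=\hat\ell_t$, update
$$p_{t+1}(h)=p_t(h)\exp\big(-\eta(h)(g_t(h)-\nu_t)\big),\tag{4}$$
where $\nu_t$ is the unique number for which $p_{t+1}$ sums to 1.

## 5 Analysis

The first two lemmas connect the algorithm to packings. We start with the choice of prior.

**Lemma 1** *There is a prior whose code lengths satisfy $\langle a,y\rangle\le5\Gamma$ for every packing $y$.*

**Proof:** Let $y^\star$ maximize $\phi$ over packings. It is nonzero by (2). It has full support, since otherwise moving toward the unit vector of a missing expert would increase $\phi$ with infinite slope.

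Put $\pi=y^\star/|y^\star|$. The gradient of $\phi$ at $y^\star$ is $\ln(1/\pi)$, so first-order optimality gives

$$\langle\ln(1/\pi),y\rangle\le\langle\ln(1/\pi),y^\star\rangle=\Gamma.$$

Finally, (2) gives $|y|\le\max\{e,\Gamma\}\le4\Gamma$. □

**Lemma 2** *The vector $y_t$ is a packing, and its entries sum to 1 on every set in the support of $x_t$. Thus step 2 is well defined, and $h_t$ has law $p_t$.*

**Proof:** The optimum has $q_t>0$, because $p_t>0$ and singletons are affordable. Moving $x_t$ toward the point mass on $S$ changes the objective at rate $\sum_{h\in S}y_t(h)-1$. This must be nonpositive, so $y_t$ is a packing.

The average of $\sum_{h\in S}y_t(h)$ under $x_t$ is $\langle q_t,y_t\rangle=1$, which forces equality on the support. Expert $h$ is followed with probability $q_t(h)y_t(h)=p_t(h)$. □

The next two lemmas adapt standard arguments [7, 15].

**Lemma 3** *For any nonnegative vectors $g_t$, update (4) satisfies*

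$$\sum_t\langle p_t,g_t\rangle\le\min_h\sum_tg_t(h)+2R+\frac12\sum_t\sum_h\eta(h)p_t(h)g_t(h)^2.$$

**Proof:** Fix $h^\star$ and let

$$D_t=\frac{\ln(1/p_t(h^\star))}{\eta(h^\star)}+\sum_h\frac{p_t(h)}{\eta(h)}.$$

Then $D_t\ge0$ and $D_1\le2R$. Working coordinatewise, put $\tilde p=p_te^{-\eta g_t}$. We have

$$p_{t+1}(1-\eta\nu_t)\ \le\ p_{t+1}e^{-\eta\nu_t}=\tilde p\ \le\ p_t\big(1-\eta g_t+\tfrac12\eta^2g_t^2\big).$$

Dividing by $\eta$ and summing over experts gives

$$\sum_h\frac{p_{t+1}(h)-p_t(h)}{\eta(h)}\le\nu_t-\langle p_t,g_t\rangle+\frac12\sum_h\eta(h)p_t(h)g_t(h)^2.$$

The first term of $D_t$ changes by $g_t(h^\star)-\nu_t$. Add the two changes and sum over $t$. □

**Lemma 4** *Suppose each $h$ belongs to $S_t$ with conditional probability $q_t(h)$, and let $b_t(h)=\eta(h)/(q_t(h)+\eta(h))$. The estimates (3) satisfy*

$$\ell_t(h)-\mathbb E_t\hat\ell_t(h)\le b_t(h),\qquad\eta(h)\,\mathbb E_t[\hat\ell_t(h)^2]\le b_t(h),$$

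$$\mathbb E\max_h\sum_t\big(\hat\ell_t(h)-\ell_t(h)\big)\le2R.$$

**Proof:** The first two claims follow directly from (3). For the third, drop the indices. If $q>0$, put $u=\eta\ell/q$. When $h$ is queried, $\eta\hat\ell\le u/(1+u)\le\ln(1+u)$. Hence $\mathbb E_te^{\eta\hat\ell}\le1+\eta\ell\le e^{\eta\ell}$, which also holds if $q=0$.

So $X(h)=\sum_t(\hat\ell_t(h)-\ell_t(h))$ satisfies $\mathbb Ee^{\eta(h)X(h)}\le1$. For $s\ge1$,

$$\Pr[X(h)\ge sR]\le e^{-sa(h)}\le e^{-s}\pi(h).$$

A union bound and integration over $s$ give $\mathbb E\max_hX(h)\le(1+1/e)R$. □

**Theorem 2** *Suppose $\langle a,y\rangle\le A$ for every packing $y$, and set $R=\sqrt{3AT/8}$. Then Algorithm 1 has expected regret at most $\sqrt{24AT}$. With the prior of Lemma 1, this is at most $11\sqrt{\Gamma T}$.*

**Proof:** By Lemma 2, $\mathbb E_t\ell_t(h_t)=\langle p_t,\ell_t\rangle$. Lemmas 3 and 4 then bound the expected regret by

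$$4R+\frac32\,\mathbb E\sum_t\langle p_t,b_t\rangle.$$

Since $y_t$ is a packing, $\langle p_t,b_t\rangle\le\langle\eta,y_t\rangle\le A/R$. The regret is therefore at most $4R+3AT/(2R)=\sqrt{24AT}$. □

## 6 Extensions

**Additive costs.** In general, step 1 is a large convex program. For additive costs, sorted bins suffice.

**Corollary 1** *Let the costs be additive, with $0<c_h\le B\le C$, and let $H=\sum_h\frac{c_h}C\ln\frac C{c_h}$. Then $\Gamma=\Theta(\ln N+\frac CBH)$, and the optimal rate is attained with a fixed partition into bins.*

**Proof:** The packing $y(h)=c_h/B$ and (2) give the lower bound on $\Gamma$.

For the upper bound take $\pi(h)=\frac12(c_h/C+1/N)$. List the experts by nonincreasing $a(h)$. Fill bins $J_1,J_2,\dots$ in this order, opening a new bin whenever the next expert does not fit.

Let $f_k$ be the first expert in $J_k$. The set $J_k\cup\{f_{k+1}\}$ costs more than $B$, so

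$$a(f_{k+1})\le\frac1B\sum_{h\in J_k\cup\{f_{k+1}\}}c_ha(h).$$

Each expert lies in at most two of these sets. Thus any $y\ge0$ with mass at most 1 on each bin satisfies

$$\langle a,y\rangle\le\sum_ka(f_k)\le\ln(2eN)+\frac{2C}B\big(H+\ln(2e)\big).$$

Since $H\ge\ln(C/B)$, we have $C/B\le e+(C/B)H$. Now apply (1) to bound $\Gamma$, and apply Theorem 2 to the family of subsets of bins. For that family, step 1 simply picks bin $J_k$ with probability $p_t(J_k)$. □

**Re-binning.** For general costs, no fixed partition need be optimal. Let the experts be the nonzero vectors of $\mathbb F_2^n$, and call a set affordable if some linear form equals 1 on all of it. A random form queries each expert with probability $1/2$. So every packing has $|y|\le2$, and $\Gamma\le2\ln N$.

Now take any partition into $K$ affordable bins, of sizes $m_1\ge m_2\ge\cdots$. The first $k-1$ bins miss the common kernel of their forms. Hence $K\ge n$ and $Km_k\ge2^{n-k}$ for $k\le n$, so the partition has packing entropy $\Omega(n^2)$. By Theorem 1, for $T\ge n^2$ any algorithm confined to these bins is suboptimal by a factor $\Omega(\sqrt{\ln N})$.

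**Changing costs.** Fix a sequence of families $\mathcal F_1,\dots,\mathcal F_T$. We treat two settings.

* **(A)** The families are arbitrary and the followed expert is not charged. That is, $h_t$ may lie outside $S_t$, and the learner observes $S_t\cup\{h_t\}$.
* **(B)** The protocol is that of Section 3, and costs are additive with $0\le c_{h,t}\le B_t/2$.

Call $R>0$ *feasible* if there are a prior and vectors $q_t\in Q(\mathcal F_t)$ such that

$$\sum_{t=1}^T\frac{a(h)}{a(h)+R\,q_t(h)}\le R\qquad\text{for every }h.\tag{5}$$

Feasibility is preserved when $R$ increases, and $R=T$ is feasible. Let $\mathcal E$ be the infimum of the feasible values. Its definition involves only a schedule of query probabilities and no losses.

**Theorem 3** *In either setting, for every sequence of families known to the learner, the minimax expected regret against adaptive adversaries is $\Theta(\mathcal E+W)$. Against oblivious adversaries it is smaller by a factor of at most $O(\sqrt{\ln N})$.*

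The lower bounds are proved in Section 7. The upper bound uses the following lemma.

**Lemma 5** *Let $q_t\in Q(\mathcal F_t)$ be deterministic and available at the start of round $t$. Suppose $\eta(h)=a(h)/R\le1/9$ for all $h$. In either setting, some algorithm has expected regret at most*

$$4R+9\max_h\sum_t\frac{\eta(h)}{q_t(h)+\eta(h)}.$$

**Proof:** In setting (A), draw $S_t$ with marginals $q_t$ and draw $h_t\sim p_t$. Apply (4) with $g_t=\hat\ell_t+3b_t$. Coordinatewise, Lemma 4 gives

$$\tfrac12\eta\,\mathbb E_t[g_t^2]\le\eta\,\mathbb E_t[\hat\ell_t^2]+9\eta b_t^2\le2b_t,\qquad\ell_t\le\mathbb E_tg_t-2b_t.$$

By Lemma 3, the learner's expected loss is at most $2R+\mathbb E\min_h\sum_tg_t(h)$. By Lemma 4, its expected regret is at most $4R+3\max_h\sum_tb_t(h)$.

In setting (B), every affordable set splits into three parts of cost at most $B_t/2$: a longest prefix of that cost, the next expert, and the rest. Draw a set with marginals $q_t$, keep a uniformly random part, and query that part together with $h_t$. This respects the budget. Use only the part in (3). Its marginals are $q_t/3$, which increases $b_t$ by a factor of at most 3. □

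**Proof of the upper bound in Theorem 3:** If $T\le\ln N$, then $W=T$ and there is nothing to prove. Otherwise $\ln N\le W$.

Take a feasible $R\le2\mathcal E$ and average its prior with the uniform distribution. The code lengths at most double and become at most $\ln(2eN)$. So (5) holds for the new prior with $R'=\max\{2R,\,9\ln(2eN)\}$. Lemma 5 gives regret at most $13R'$. □

For additive costs, $\mathcal E$ has a spectral description. Let $M$ be the $T\times N$ matrix with entries $\sqrt{c_{h,t}/B_t}$. For a set $D$ of entries, let $M^D$ be $M$ with those entries set to zero, and let $d(D)$ be the largest number of them in one column. With $\|\cdot\|$ the operator norm, put

$$\kappa=\min_D\big\{\|M^D\|+d(D)\big\}\ \le\ \|M\|.$$

**Corollary 2** *In setting (B), the minimax regret is $\Omega(\kappa+\sqrt T)$ and $O\big((\kappa+\sqrt T)\sqrt{\ln N}\big)$.*

**Proof:** By Theorem 3 it suffices to bound $\mathcal E$.

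Let $R$ be feasible and put $D=\{(t,h):Rq_t(h)\le1\}$. Since $a\ge1$, (5) gives $d(D)\le2R$ and $\sum_{t:(t,h)\notin D}1/q_t(h)\le2R^2$. The budget gives $\sum_hM_{t,h}^2q_t(h)\le1$. By Cauchy–Schwarz, for every $v$,

$$\|M^Dv\|^2\le\sum_{(t,h)\notin D}\frac{v(h)^2}{q_t(h)}\le2R^2\|v\|^2.$$

Hence $\kappa\le4\mathcal E$.

Conversely, fix $D$. Put $A=M^D$, $\mu=\|A\|^2+1$ and $v=\sum_{k\ge0}(A^\top A/\mu)^k\mathbf 1$. Then $v>0$ and $A^\top Av\le\mu v$. Set $u_t(h)=0$ on $D$, and elsewhere set

$$u_t(h)=\big(1+A_{t,h}(Av)_t/v(h)\big)^{-1}.$$

Then $u_t\in[0,1]^{\mathcal H}$ and $\sum_hM_{t,h}^2u_t(h)\le1$. Each vertex of this fractional knapsack polytope has at most one fractional coordinate, so it is dominated by an affordable set plus a singleton. Therefore $q_t=u_t/2\in Q(\mathcal F_t)$.

Moreover, $\sum_{t:(t,h)\notin D}1/q_t(h)\le2(T+\mu)$. With the uniform prior, $R=d(D)+\sqrt{2(T+\mu)\ln(eN)}$ is feasible. □

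For example, divide the experts into $\sqrt N$ equal groups that take equal turns being expensive. In its turn, each member of a group costs $B/2$, and all other experts are free. Then $\|M\|^2=T/2$, so the regret is $O(\sqrt{T\ln N})$, as with full information. The bound of [2] is larger by a factor of order $N^{1/4}$.

**Costs announced online.** Suppose now that the sequence is fixed beforehand, but $\mathcal F_t$ is revealed only at the start of round $t$.

**Theorem 4** *In either setting, a single algorithm has expected regret $O(\mathcal E\ln N)$ on every sequence. For infinitely many $N$, every algorithm exceeds the minimax regret of some sequence by a factor $\Omega(\ln N/\ln\ln N)$.*

**Proof:** Let $\mathcal E_t$ be the value of $\mathcal E$ for the first $t$ families. It is nondecreasing in $t$ and at least $1/2$. Let $G$ be the smallest of $9,18,36,\dots$ that exceeds $\mathcal E_t$, and restart whenever $G$ changes. The resulting epochs are deterministic.

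Within an epoch, use the uniform prior and $R=G\ln(eN)$. Then $\eta=1/G$ and $b_t=1/(1+Gq_t)$. Let $L_t$ be the sum of the vectors $b_s$ so far in the epoch, and let $\Phi_t=\sum_he^{L_t(h)/(4G)}$. Choose $q_t\in Q(\mathcal F_t)$ to minimize $\sum_he^{L_{t-1}(h)/(4G)}b_t(h)$.

Since $G$ is feasible up to the end of the epoch, some schedule has $\sum_tb_t^\star(h)\le G$ for every $h$. Using $e^x-1\le2x$ on $[0,1]$ and the choice of $q_t$,

$$\Phi_{\rm end}-N\le\frac1{2G}\sum_t\sum_he^{L_{t-1}(h)/(4G)}b_t^\star(h)\le\frac12\Phi_{\rm end}.$$

Thus $L_{\rm end}(h)\le4G\ln(2N)$ for all $h$. By Lemma 5 the epoch contributes $O(G\ln N)$ to the regret. The values of $G$ sum to $O(\mathcal E)$.

For the second claim, take a large integer $m$ and use $m$ phases of $m^4$ rounds each. Draw uniformly random nested sets $\mathcal H=A_1\supset\dots\supset A_m$ with $|A_k|=8m^{5+4(m-k)}$, and put $A_{m+1}=\emptyset$. Then $\ln N=\Theta(m\ln m)$. In phase $k$, members of $A_k$ cost 1, other experts are free, and the budget is $2m^{4(m-k)}$.

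A schedule that knows the sets can, in phase $k$, query each member of $A_{k+1}$ with probability $1/(4m)$ and ignore $A_k\setminus A_{k+1}$. Each expert is ignored in just one phase. With the uniform prior, the left side of (5) is at most $m^4+4m^6\ln(eN)/R$. Hence $\mathcal E+W=O(m^4)$.

Now give a uniformly random $h^\star\in A_m$ loss 0, and all other experts loss 1. Until it observes $h^\star$, an online algorithm behaves as it would if all losses were 1. In that run it observes at most $|A_k|/(2m)$ members of $A_k$ during phase $k$. Given $A_1,\dots,A_k$, the expert $h^\star$ is uniform on $A_k$. So it is never observed with probability at least $1/2$, and the expected regret is at least $m^5/2$. □

**Convex losses.** If the loss is convex in the prediction, Algorithm 1 may average the advice in $S_t$ with weights $y_t$, in the manner of [2]. By Jensen's inequality, Theorem 2 still holds. The end of Section 7 shows that, for the absolute loss, no way of combining advice improves the rate.

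## 7 Lower Bound

The following theorem completes the proofs of Theorems 1 and 3. An algorithm for setting (B) is also one for setting (A), so it is enough to consider (A).

**Theorem 5**

*(a) If an algorithm for a fixed family has expected regret at most $V$ against all adaptive adversaries, then $V\ge\min\{T,\sqrt{\Gamma T}\}/900$.*

*(b) If an algorithm in setting (A) has this guarantee, then $\mathcal E+W=O(V)$.*

*(c) If it has this guarantee only against oblivious adversaries, then $\mathcal E+W=O(V\sqrt{\ln N})$.*

**Proof:** We use losses $\ell_t(h)=(1-\sigma_t(h))/2$ with signs $\sigma_t(h)\in\{\pm1\}$.

We first recall the full-information bound. Split the rounds into $k=\min\{T,\lfloor\log_2N\rfloor\}$ blocks of length at least $\lfloor T/k\rfloor$. Label the experts by vectors in $\{\pm1\}^k$, using every vector. In each round of block $j$, draw one fair sign and multiply it by each expert's $j$th coordinate. Khintchine's inequality gives

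$$V\ge\frac k2\sqrt{\lfloor T/k\rfloor/2}\ \ge\ \frac14\sqrt{kT}\ \ge\ \frac W5.\tag{6}$$

Put $r=150V$. If $r>T/4$, all three claims hold because $\mathcal E,W\le T$. So assume $r\le T/4$. Then (6) forces $W=\sqrt{T\ln N}\le5V$.

Let $o_t(h)$ be the probability that the algorithm observes $h$ in round $t$ when all signs are independent and fair. Call an array $\Delta_t(h)\in[0,\frac12]$ *admissible* if $\sum_t\Delta_t(h)=r$ for every $h$. For such an array, put

$$\lambda(h)=\sum_to_t(h)\Delta_t(h)^2.$$

We have $r/16>2V+\sqrt{2T\ln N}$. In cases (a) and (b), Lemma 6 below therefore shows that every admissible array satisfies

$$\sum_he^{-8\lambda(h)}<61.\tag{7}$$

*Part (a).* Take $\Delta_t(h)=r/T$. Then $\lambda=\bar q\,r^2/T$, where $\bar q=\frac1T\sum_to_t\in Q(\mathcal F)$. Let $\pi$ be proportional to $e^{-8\lambda}$, and let $y$ attain $\Gamma$. By (1) and (7),

$$\Gamma\le8r^2/T+|y|\ln61.$$

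If $|y|\ge61^2$, the last term is at most $\Gamma/2$ by (2). Otherwise it is at most $61^2\ln61\le25r^2/T$, because $r^2/T\ge900\ln2$. In both cases $\Gamma\le33r^2/T$, which gives $V\ge\sqrt{\Gamma T}/900$.

*Part (b).* Let $q_t$ be the average of three vectors: the marginals of $S_t$ under fair signs, the law of $h_t$ under fair signs, and the uniform distribution. Then $q_t\in Q(\mathcal F_t)$, $q_t>0$ and $o_t\le3q_t$.

For each $h$, use continuity to choose $\gamma(h)>0$, and then define $\Delta$, by

$$\sum_t\frac{\gamma(h)}{q_t(h)+\gamma(h)}=2r,\qquad\Delta_t(h)=\frac12\cdot\frac{\gamma(h)}{q_t(h)+\gamma(h)}.\tag{8}$$

This array is admissible, and $\lambda(h)\le\frac32r\gamma(h)$.

Let $\pi$ be proportional to $e^{-12r\gamma}$. By (7), $\pi(h)\ge e^{-12r\gamma(h)}/61$, so $a(h)\le12r\gamma(h)+6$. We check (5) for the schedule $(q_t+\pi)/2\in Q(\mathcal F_t)$ and $R=36r+47e^6\sqrt T$.

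* If $r\gamma(h)\ge1$, then $a(h)/R\le\gamma(h)/2$. By (8), the left side of (5) is at most $2r\le R$.
* If $r\gamma(h)<1$, then $a(h)\le18$ and $\pi(h)\ge e^{-12}/61$. The left side is at most $36T/(R\pi(h))\le R$.

Thus $\mathcal E\le R=O(V)$.

*Part (c).* Keep the array (8), fix $h$, and suppose $\lambda(h)\le1/2$. Draw all signs independently, with mean $\Delta_t(h)$ for expert $h$ and mean zero for the others. This adversary is oblivious.

We use the inequality

$$-\tfrac12\ln(1-u^2)\le u^2\qquad(|u|\le\tfrac12).\tag{9}$$

By (9) and the chain rule, the relative entropy of the transcript under fair signs with respect to the new transcript is at most $\lambda(h)$. By Pinsker's inequality, the algorithm now follows $h$ in round $t$ with probability at most $o_t(h)+1/2$. Hence

$$2V\ge\sum_t\Delta_t(h)\big(\tfrac12-o_t(h)\big)\ge\frac r2-\sqrt{T\lambda(h)}.$$

This contradicts $r=150V$ and (6). So $\lambda(h)>1/2$, and hence $\gamma(h)>1/(3r)$, for every $h$.

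With the uniform prior and the schedule $q_t$, (8) now bounds the left side of (5) by $2r\max\{1,\,3r\ln(eN)/R\}$. Therefore $R=r\sqrt{6\ln(eN)}$ is feasible. □

It remains to construct the adversary behind (7).

**Lemma 6** *Suppose an admissible array has $Z:=\sum_he^{-8\lambda(h)}\ge61$. Then some adaptive adversary forces expected regret at least $\frac12\big(r/16-\sqrt{2T\ln N}\big)$.*

**Proof:** The adversary draws independent hidden bits $\Theta(h)$ with mean $1/16$, and sets $z_1(h)=1/16$. In round $t$ it draws the signs independently, with means

$$\Delta_t(h)\big(\Theta(h)-z_t(h)\big).$$

After seeing the set $O_t$ of experts that the learner observed, it updates

$$z_{t+1}(h)=z_t(h)\Big(1+\mathbf 1[h\in O_t]\,\sigma_t(h)\Delta_t(h)\big(1-z_t(h)\big)\Big).\tag{10}$$

These numbers stay in $(0,1)$.

*The learner sees fair coins.* Let $\mathcal G_t$ be generated by the learner's random seed and its observations before round $t$. We claim that, given $\mathcal G_t$, the bits $\Theta(h)$ are independent with means $z_t(h)$.

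This is true for $t=1$. If it is true for $t$, then given $\mathcal G_t$ the pairs $(\Theta(h),\sigma_t(h))$ are independent, and each sign has mean zero. Bayes' rule for the observed signs is then exactly (10), which proves the claim for $t+1$.

The learner's transcript therefore has the same law as under independent fair signs. In particular, $\Pr[h\in O_t]=o_t(h)$, and the expected regret equals $\frac12\mathbb E\max_h\sum_t\sigma_t(h)$.

Define the accumulated advantage

$$U(h)=\sum_t\Delta_t(h)\big(\Theta(h)-z_t(h)\big).$$

In the filtration that also contains the hidden bits and all past signs, $U(h)-\sum_t\sigma_t(h)$ is a sum of martingale differences, each with conditional range 2. By Hoeffding's lemma, its expected maximum over $h$ is at most $\sqrt{2T\ln N}$. It thus suffices to show that $\mathbb E\max_hU(h)\ge r/16$.

*Many experts are neither exposed nor ruled out.* Call $h$ *quiet* if

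$$\max_{t\le T+1}z_t(h)<\frac12\qquad\text{and}\qquad z_{T+1}(h)\ge\frac1{16}e^{-1-8\lambda(h)}.$$

Since $z_t(h)$ is a nonnegative martingale started at $1/16$, the first condition fails with probability at most $1/8$.

For the second, put $X=16z_{T+1}(h)$. Then $\mathbb EX=1$, and (9) and (10) give $\mathbb E[-\ln X]\le\lambda(h)$. The variable $X-1-\ln X$ is nonnegative and has mean at most $\lambda(h)$. It exceeds $8\lambda(h)$ whenever the second condition fails. By Markov's inequality, this also has probability at most $1/8$.

So each expert is quiet with probability at least $3/4$. Apply Markov's inequality to the sum of $e^{-8\lambda(h)}$ over the experts that are not quiet. With probability at least $1/2$ this sum is at most $Z/2$, and then

$$\sum_{h\text{ quiet}}z_{T+1}(h)\ge\frac Z{32e}>\ln2.\tag{11}$$

*One of them is favored.* The set of quiet experts is determined by $\mathcal G_{T+1}$. Given $\mathcal G_{T+1}$, the hidden bits are independent with means $z_{T+1}(h)$. So when (11) holds, some quiet expert has $\Theta(h)=1$ with conditional probability at least $1/2$.

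Let $E$ be the event that such an expert exists. Then $\Pr[E]\ge1/4$, and on $E$ that expert has $U(h)\ge r/2$. For any fixed expert $h_0$, it follows that

$$\max_hU(h)\ge\frac r2\,\mathbf 1_E-\sum_t\Delta_t(h_0)z_t(h_0).$$

The right side has expectation at least $r/8-r/16=r/16$. □

**Seeing the advice does not help.** Part (a) remains true for the absolute loss if the learner queries experts one at a time, sees their advice, and then makes an arbitrary prediction in $[0,1]$.

To see this, draw an independent fair label $Y_t\in\{0,1\}$, and let expert $h$ advise $Y_t\oplus\ell_t(h)$. Given $\mathcal G_t$, the whole advice vector is independent of $Y_t$, so every prediction has expected loss $1/2$. Whether $h$ is queried depends only on $\mathcal G_t$ and the other experts' advice, so it is independent of $\sigma_t(h)$ given $\mathcal G_t$. The posterior is still given by (10), and the proof of Lemma 6 goes through. For (6), use fair labels and advice that is constant on each block.

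## 8 Conclusion

Against adaptive adversaries, the price of any fixed budget constraint is its packing entropy. The price of a sequence of constraints is the value of the scheduling problem (5). In both cases, the query frequencies of any good algorithm on pure noise supply the parameters of an explicit algorithm that is as good up to a constant.

Three questions are not settled here. The first is a constant-factor formula for arbitrary families against oblivious adversaries. The second is the case of changing costs in which following one expert can use up nearly the whole budget. The third is the factor $\ln\ln N$ between the two bounds of Theorem 4.

## References

[1] N. Alon, N. Cesa-Bianchi, C. Gentile, and Y. Mansour. From bandits to experts: A tale of domination and independence. In *NIPS*, 2013.

[2] K. Amin, S. Kale, G. Tesauro, and D. Turaga. Budgeted prediction with expert advice. In *AAAI*, 2015.

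[3] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3), 1997.

[4] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 11, 2010.

[5] O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. In *ICML*, 2012.

[6] F. Bacchiocchi, T. Cesari, and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

[7] S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh. Online auctions and multi-scale online learning. In *EC*, 2017.

[8] H. Chen, Y. He, and C. Zhang. On interpolating experts and multi-armed bandits. In *ICML*, 2024.

[9] L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *COLT*, 2021.

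[10] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10(1), 1990.

[11] K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. In *NeurIPS*, 2023.

[12] S. Kale. Multiarmed bandits with limited expert advice. In *COLT*, 2014.

[13] T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NIPS*, 2014.

[14] H. Luo, H. Tong, M. Zhang, and Y. Zhang. Improved high-probability regret for adversarial bandits with time-varying feedback graphs. In *ALT*, 2023.

[15] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

[16] E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. In *ALT*, 2023.

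[17] J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I: No bandwidth constraint. *IEEE Trans. Inform. Theory*, 12(2), 1966.

[18] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In *ICML*, 2014.
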